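# How Small Can the Blocks Be? Exact Thresholds for Pan-Private Learning of Gaussian Linear Concentration Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recent conversion of distribution learners into private ones reads its sample in blocks. On countable domains it can be run so that everything it remembers between blocks is differentially private. We ask how small the blocks of any such one-pass learner can be, allowing unlimited time and memory. For centered Gaussians whose precision matrices range over a linear space, the answer is the largest maximum likelihood threshold among the limits of the model under changes of coordinates. At this block size, $O(\log(1/\delta)/\varepsilon)$ blocks suffice for a fixed model, accuracy and confidence. Below it, $\Omega(1/\delta)$ blocks are needed. For graphical models the threshold is minor-monotone and polynomially related to treewidth. The lower bound also holds for discrete Gaussians, which form learnable classes on a countable domain.

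## 1 Introduction

Write TV for total variation distance. An algorithm *$(\alpha,\beta)$-learns* a class $\mathcal Q$ of distributions on $\mathcal X$ if, on i.i.d. samples from any $p\in\mathcal Q$, its output $q$ satisfies $\Pr[\mathrm{TV}(q,p)\ge\alpha]\le\beta$. The class is *learnable* if finitely many samples suffice for every $\alpha,\beta>0$. We use pan-privacy [DNP+10, AJM20], with blocks of samples as the stream elements.

**Definition 1.1.** A one-pass algorithm reads blocks $S_1,\dots,S_k\in\mathcal X^b$. It starts from a random state $M_0$, computes $M_i$ by a randomized map from $(M_{i-1},S_i)$, and computes its output from $M_k$. States lie in arbitrary standard Borel spaces. The algorithm is *$(\varepsilon,\delta)$-pan-private* if, for every $i$, the pair consisting of $M_i$ and the output is $(\varepsilon,\delta)$-differentially private under replacement of one block.

Thus $b$ is the number of raw samples that must be entrusted to the algorithm at once.

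Every learnable class is privately learnable. This is shown in [Note] for countable domains and in [AAB+26] for standard Borel domains. The learner of [Note] turns each block into a synthetic dataset and releases the most common one. Keeping the counts in noisy counters (Fact 2.1) makes it pan-private. Its block size is $m\big(\tfrac{\beta}{64m(\alpha,\beta/4)},\tfrac1{16}\big)$, where $m$ is the non-private sample complexity. We ask how far the block size can be reduced, by any algorithm, if more blocks are allowed.

**Definition 1.2.** A class $\mathcal Q$ has *block threshold* $h$ if the following hold for all $\alpha,\beta,\delta\in(0,1)$.

1. If $b\ge h$ and $\varepsilon\in(0,1]$, some $(\varepsilon,\delta)$-pan-private algorithm $(\alpha,\beta)$-learns $\mathcal Q$ from $k\le C(\mathcal Q,\alpha)\log(2/\beta\delta)/\varepsilon$ blocks of size $b$.
2. If $b<h$ and $\varepsilon<\infty$, every $(\varepsilon,\delta)$-pan-private algorithm that $(\alpha,\beta)$-learns $\mathcal Q$ from blocks of size $b$ needs $k\ge(1-\beta)/\delta$.

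In the second case only vacuous privacy is possible. Indeed, $\lceil m(\alpha,\beta)/\delta\rceil$ blocks always suffice, by storing $m(\alpha,\beta)$ randomly chosen blocks in the clear.

A *model* is a linear space $\mathcal L$ of symmetric $d\times d$ matrices that contains a positive definite matrix. It defines the linear concentration class
$$\mathcal N_{\mathcal L}=\{N(0,K^{-1}):K\in\mathcal L,\ K\succ0\}.$$
Its *maximum likelihood threshold* $\mathrm{mlt}(\mathcal L)\le d$ is the least number of samples for which the maximum likelihood estimate (MLE) exists almost surely [Buh93, Uhl12, GS18].

**Definition 1.3.** A *degeneration* of $\mathcal L$ is a model that is a limit, in the Grassmannian, of spaces $U_n^\top\mathcal LU_n$ with $U_n$ invertible. Let $h(\mathcal L)$ be the largest value of $\mathrm{mlt}(\mathcal L')$ over degenerations $\mathcal L'$ of $\mathcal L$.

**Theorem 1.4.** *For every model $\mathcal L$, the class $\mathcal N_{\mathcal L}$ has block threshold $h(\mathcal L)$.*

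The graphical model $\mathcal L_G$ of a graph $G$ consists of the symmetric matrices whose off-diagonal entries vanish on non-edges. Write $h(G)=h(\mathcal L_G)$, and let $\mathrm{tw}$ denote treewidth.

**Theorem 1.5.** *The threshold $h(G)$ does not increase under taking minors. Moreover:*

1. *For $b\le3$, $h(G)\le b$ exactly when $G$ has no $K_{b+1}$ minor. Also, $h(G)\le4$ exactly when $G$ has no $K_5$ or $K_{2,2,2}$ minor.*
2. *The $r\times s$ grid with $s\ge2r+2$ has $h(G)=r+1$.*
3. *$c\cdot\mathrm{tw}(G)^c\le h(G)\le\mathrm{tw}(G)+1$ for an absolute constant $c>0$.*

So pairs of samples suffice for the model of any fixed tree, at every accuracy. Degenerations cannot be dropped from Theorem 1.4: on every grid, three samples already give an MLE almost surely [GS18].

The same proofs handle unknown means, and they give a lower bound in the countable setting of [Note].

**Theorem 1.6.**

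1. *The class of all nondegenerate Gaussians $N(\mu,\Sigma)$ on $\mathbb R^d$ has block threshold $d+1$.*
2. *Let $\mathcal D_{\mathcal L}$ consist of the distributions $q_K(y)\propto e^{-y^\top Ky/2}$ on $\mathbb Z^d$, for positive definite $K\in\mathcal L$. This class is learnable, and the lower bound of Definition 1.2(2) holds for it whenever $b<h(\mathcal L)$.*

In particular, no fixed block size works for all learnable classes on countable domains, even at a fixed accuracy and confidence.

## 2 Block thresholds for Gaussian classes

For a distribution $p$ on $\mathbb R^d$, let $V_p=\mathbb E_{x\sim p}[(1,x)(1,x)^\top]$. On positive definite matrices we use the metric
$$\rho(A,B)=\min\{t\ge 0:e^{-t}A\preceq B\preceq e^tA\}.$$
Let $\mathcal Z$ be a maximal $1$-separated set of positive definite $(d+1)\times(d+1)$ matrices. It is countable, and we fix an enumeration of it.

---

**Algorithm 1** Pan-private learner

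**Input:** Blocks $S_1,\dots,S_k$. A positive definite estimate $\hat V$ of $V_p$ computed from one block. Constants $\tau,D$.

1. Label each block $S_i$ in the first half by the first point of $\mathcal Z$ within distance $1$ of $\hat V(S_i)$. Estimate the label probabilities by Fact 2.1.
2. Let $Z$ be the first label whose estimate is at least $3\tau$.
3. Take an $\alpha/8$-cover $q_1,\dots,q_t$, in TV, of the Gaussians $q$ with $\rho(V_q,Z)\le D$.
4. From the second half, estimate the probabilities of the sets $\{q_a>q_{a'}\}$ by Fact 2.1.
5. **Return** the $q_a$ whose largest discrepancy from these estimates is smallest. If a step is undefined, return $N(0,I)$.

---

### 2.1 Approach

For the upper bound, one block only has to locate $V_p$ within a bounded distance, uniformly over the class. We show that the MLE does this unless it fails to exist in some degeneration.

For the lower bound, failure of the MLE lets us flatten a Gaussian in the model onto a random subspace, while a single block, averaged over the subspace, keeps a density. We show that a pan-private algorithm cannot tell how thin this Gaussian is.

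We use three standard tools. The first combines the pan-private counters of [DNP+10, AJM20] with bounded noise.

**Fact 2.1 (Histograms).** *Let $f$ map blocks to a countable set, and let $\varepsilon\le1$. From $O\big(\tfrac{\log(2/\beta)}{\tau^2}+\tfrac{\log(2/\delta)}{\varepsilon\tau}\big)$ i.i.d. blocks, an $(\varepsilon,\delta)$-pan-private algorithm estimates all label probabilities within $\tau$, with probability $1-\beta$. Privacy is unchanged if a second histogram, chosen using the output of the first, is run on later blocks.*

*Proof.* Truncated Laplace noise of magnitude $O(\log(2/\delta)/\varepsilon)$ hides a unit shift with $(\varepsilon/2,\delta/2)$-privacy [GDGK20]. Initialize one counter per label with independent noise, count the labels, and add fresh noise at the end. Accuracy follows from the Dvoretzky–Kiefer–Wolfowitz inequality.

The state at time $i$ and the output are determined by two independently noised tables, one for the blocks up to $i$ and one for the rest. Replacing a block shifts two entries of one table by one each. For two histograms, a block of the first affects the second only through post-processing, and a block of the second is protected conditionally on the first. $\square$

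**Fact 2.2 (Representation; [DU77, Chapter III]).** *Every bounded linear map $T$ from $L_1(\mathbb R^N)$ to a separable Hilbert space has the form $Tf=\int f(s)\phi(s)\,ds$ for a bounded Borel function $\phi$.*

**Fact 2.3 (Semialgebraic choice; [BCR98]).** *If $E\subseteq\mathbb R^N\times\mathbb R^M$ is semialgebraic and its projection to $\mathbb R^N$ has positive measure, then $E$ contains the graph of a real-analytic function on an open ball.*

We also recall when the MLE exists. For $x=(x_1,\dots,x_b)$, put $S_x=\frac1b\sum_i x_ix_i^\top$ and
$$\lambda(\mathcal L,x)=\min\{\operatorname{tr}(AS_x):A\in\mathcal L,\ A\succeq0,\ \operatorname{tr}A=1\}.$$
The MLE maximizes $\log\det K-\operatorname{tr}(KS_x)$ over positive definite $K\in\mathcal L$. If $\lambda=0$, some nonzero $A\succeq0$ in $\mathcal L$ annihilates every $x_i$, and the objective is unbounded in direction $A$. If $\lambda>0$, the objective is strictly concave with compact superlevel sets. It then has a unique maximizer $\hat K$, and
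$$\operatorname{tr}(A\hat K^{-1})=\operatorname{tr}(AS_x)\qquad\text{for all }A\in\mathcal L.\tag{1}$$
Adding samples preserves the condition $\lambda>0$.

### 2.2 Proof of the upper bound

Call $\hat V$ *tight* for $\mathcal Q$ if for every $\gamma>0$ there is $R(\gamma)<\infty$ such that
$$\Pr_{S\sim p^b}\big[\rho(\hat V(S),V_p)>R(\gamma)\big]\le\gamma\qquad\text{for all }p\in\mathcal Q.$$

**Lemma 2.4.** *If a class of nondegenerate Gaussians has a tight estimate from $b$ samples, then Algorithm 1 achieves the bound in Definition 1.2(1).*

*Proof.* Privacy follows from Fact 2.1. We run each histogram with failure probability $\beta/2$ and assume that both succeed.

Congruences $A\mapsto UAU^\top$ preserve $\rho$ and act transitively, and closed $\rho$-balls are compact. So there is $n_0<\infty$ such that every ball of radius $R(1/2)+1$ contains at most $n_0$ points of $\mathcal Z$. Set $\tau=1/(8n_0)$ and $D=R(\tau)+1$, and run the first histogram with tolerance $\tau$.

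Some label has probability at least $1/(2n_0)=4\tau$, so $Z$ is defined. The label $Z$ has probability at least $2\tau$. The labels farther than $D$ from $V_p$ have total probability at most $\tau$. Hence $\rho(V_p,Z)\le D$.

An invertible affine map of $\mathbb R^d$ preserves TV and acts on the matrices $V_q$ by congruence. Sending one Gaussian of step 3 to $N(0,I)$ sends all of them into the TV-compact set of Gaussians with $\rho(V_q,I)\le2D$. So the cover size $t$ can be bounded in terms of $d,D,\alpha$ alone.

The sets in step 4 generate at most $2^{t^2}$ cells. Label each block by the cell of its first sample, and use tolerance $2^{-t^2}\alpha/8$. Every set is then estimated within $\alpha/8$. A cover element $q^*$ within $\alpha/8$ of $p$ has discrepancy at most $\alpha/4$, and therefore so does the output. The output is thus within $\alpha/2$ of $q^*$, and within $5\alpha/8$ of $p$. Both tolerances depend only on the class and $\alpha$. $\square$

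*Proof of Theorem 1.4, upper bound.* Let $b\ge h(\mathcal L)$. We show that $\hat V=1\oplus\hat K^{-1}$ is tight, taking $\hat V=I$ when the MLE does not exist.

For $p=N(0,K^{-1})$, write $x_i=K^{-1/2}z_i$ with $z_i\sim N(0,I)$. The model $\mathcal L_K=K^{-1/2}\mathcal LK^{-1/2}$ contains $I$, and its MLE on $z$ is $\tilde K=K^{-1/2}\hat KK^{-1/2}$. Applying (1) with $A=I$ and with $A=\tilde K$ gives
$$\operatorname{tr}\tilde K^{-1}=\operatorname{tr}S_z,\qquad d=\operatorname{tr}(\tilde KS_z)\ge\lambda(\mathcal L_K,z)\operatorname{tr}\tilde K.$$
Therefore
$$\rho(\hat V,V_p)=\rho(\tilde K,I)\le\log\max\{\operatorname{tr}S_z,\ d/\lambda(\mathcal L_K,z)\}.$$

The law of $\operatorname{tr}S_z$ does not depend on $K$. If tightness fails, there are thus $\gamma>0$ and $K_n$ with $\Pr[\lambda(\mathcal L_{K_n},z)\le1/n]\ge\gamma$. Pass to a subsequence along which $\mathcal L_{K_n}\to\mathcal L'$. The limit contains $I$, so it is a degeneration.

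With probability at least $\gamma$, infinitely many of these events occur. For such $z$, a limit point of the minimizing matrices shows that $\lambda(\mathcal L',z)=0$. This contradicts $b\ge\mathrm{mlt}(\mathcal L')$. Lemma 2.4 completes the proof. $\square$

### 2.3 Proof of the lower bound

We first prove a criterion that applies to arbitrary classes of densities.

**Definition 2.5.** A class $\mathcal Q$ of distributions with densities on $\mathbb R^d$ is *$b$-collapsible* if there are a random parameter $\theta$ and distributions $p_{\theta,j}\in\mathcal Q$ and $p_\theta$, measurable in $\theta$, such that as $j\to\infty$:

- (a) for every $\theta$, $p_{\theta,j}\to p_\theta$ weakly, and $p_\theta$ is singular to Lebesgue measure;
- (b) the mixtures $\mathbb E_\theta[p_{\theta,j}^b]$ converge to $\mathbb E_\theta[p_\theta^b]$ in TV.

The next proposition allows a sequence of algorithms. This is what will let us pass to degenerations.

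**Proposition 2.6.** *Let $\mathcal Q$ be $b$-collapsible and $\alpha,\beta\in(0,1)$. Let $A_1,A_2,\dots$ be $(\varepsilon,\delta)$-pan-private algorithms, each reading $k$ blocks of size $b$. Suppose that for every $p\in\mathcal Q$,*
$$\limsup_{n\to\infty}\Pr_{S\sim p^{bk}}[\mathrm{TV}(A_n(S),p)\ge\alpha]\le\beta.$$
*Then $k\delta\ge1-\beta$.*

*Proof.* Put $N=bd$ and $P_{\theta,j}=p_{\theta,j}^b$, and identify distributions with their densities. Let $\operatorname{Lim}_n$ denote the limit along a fixed non-principal ultrafilter on $\mathbb N$.

For a density $\Pi$ on $i$ blocks, let $M_i^n(\Pi)$ be the law of the state of $A_n$ after reading blocks drawn from $\Pi$. Define
$$D_i(\Pi,\Pi')=\operatorname{Lim}_n\mathrm{TV}\big(M_i^n(\Pi),M_i^n(\Pi')\big).$$
This is a pseudometric bounded by TV, so it is continuous and the expectations below are defined. For any block density $P$, data processing gives
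$$D_i(\Pi\otimes P,\Pi'\otimes P)\le D_{i-1}(\Pi,\Pi').\tag{2}$$

**Step 1: one update.** We claim that for each density $\Pi$ on $i-1$ blocks, there is a bounded linear map $T_\Pi$ from $L_1(\mathbb R^N)$ to a separable Hilbert space such that, for all block densities $P,Q$,
$$D_i(\Pi\otimes P,\Pi\otimes Q)\le\delta+\|T_\Pi(P-Q)\|.\tag{3}$$

Fix $n$. Let $R_s$ be the law of the $i$th state when the earlier blocks are drawn from $\Pi$ and $S_i=s$. Put $\nu=R_0$. Averaging the privacy guarantee over $\Pi$ gives $R_s(E)\le e^\varepsilon\nu(E)+\delta$ for all $s$ and $E$.

Let $r_s$ be the density of the part of $R_s$ that is absolutely continuous with respect to $\nu$. It can be chosen jointly measurable, since the state space is standard Borel. Let $\phi_n(s)=\min(r_s,e^\varepsilon)\in L_2(\nu)$. Take $E$ to be the union of $\{r_s>e^\varepsilon\}$ with a $\nu$-null set carrying the singular part of $R_s$. The nonnegative measure $R_s-\phi_n(s)\nu$ has mass $R_s(E)-e^\varepsilon\nu(E)\le\delta$.

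The map $T_nf=\int f(s)\phi_n(s)\,ds$ therefore has norm at most $e^\varepsilon$ and satisfies
$$\mathrm{TV}\big(M_i^n(\Pi\otimes P),M_i^n(\Pi\otimes Q)\big)\le\delta+\|T_n(P-Q)\|_{L_1(\nu)}\le\delta+\|T_n(P-Q)\|_{L_2(\nu)}.$$

Now $\operatorname{Lim}_n\langle T_nf,T_ng\rangle$ is a bounded positive semidefinite bilinear form on the separable space $L_1(\mathbb R^N)$. Taking the quotient by its null space and completing gives a map $T_\Pi$ with $\|T_\Pi f\|=\operatorname{Lim}_n\|T_nf\|$. This proves (3).

**Step 2: replacing one block.** Call a measurable function of $\theta$ *simple* if it takes finitely many values. Let $T$ be a bounded linear map from $L_1(\mathbb R^N)$ to a separable Hilbert space, and let $\gamma>0$. We claim that there is a simple family of block densities $Q_\theta$ with
$$\limsup_{j\to\infty}\mathbb E_\theta\|T(P_{\theta,j}-Q_\theta)\|\le\gamma.\tag{4}$$

Represent $T$ by $\phi$ as in Fact 2.2, and let $\bar P=\mathbb E_\theta[p_\theta^b]$. Choose a bounded continuous $\psi$ with finite-dimensional range and $\int\|\phi-\psi\|\,d\bar P\le\gamma/4$. By (b),
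$$\limsup_j\ \mathbb E_\theta\int\|\phi-\psi\|\,dP_{\theta,j}\le\gamma/4.$$
By (a), $\int\psi\,dP_{\theta,j}$ converges boundedly to $g(\theta):=\int\psi\,dp_\theta^b$ for every $\theta$. Hence
$$\limsup_j\mathbb E_\theta\|TP_{\theta,j}-g(\theta)\|\le\gamma/4.$$

Fix $j_0$ for which this last expectation is at most $\gamma/2$. By separability of $L_1$, there is a simple family of densities $Q_\theta$ with $\mathbb E_\theta\|T(P_{\theta,j_0}-Q_\theta)\|\le\gamma/4$. The triangle inequality gives (4).

**Step 3: replacing all blocks.** Fix $\gamma>0$. We show by induction on $i\le k$ that there is a simple family $\Pi_\theta$ of densities on $i$ blocks with
$$\limsup_{j\to\infty}\mathbb E_\theta D_i(P_{\theta,j}^i,\Pi_\theta)\le i(\delta+\gamma).\tag{5}$$

The case $i=0$ is trivial. Given the family for $i-1$, let $T$ be the direct sum of the maps $T_\Pi$ over its finitely many values $\Pi$. Take $Q_\theta$ from (4). By the triangle inequality, (2) and (3),
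$$D_i(P_{\theta,j}^i,\Pi_\theta\otimes Q_\theta)\le D_{i-1}(P_{\theta,j}^{i-1},\Pi_\theta)+\delta+\|T(P_{\theta,j}-Q_\theta)\|.$$
So the simple family $\Pi_\theta\otimes Q_\theta$ satisfies (5).

**Step 4: one output cannot fit many scales.** Take $\Pi_\theta$ from (5) with $i=k$. It does not depend on $j$. Fix an integer $r$ and put $\eta=(1-\alpha)/(2r)$.

TV is lower semicontinuous under weak convergence. So (a) implies that $\mathrm{TV}(p_{\theta,j},p_{\theta,j'})\to1$ as $j'\to\infty$, for every $\theta$ and $j$. We can therefore choose $j_1<\dots<j_r$ successively so that:

- $\mathbb E_\theta D_k(P_{\theta,j_l}^k,\Pi_\theta)\le k(\delta+\gamma)+\gamma$ for every $l$;
- with probability at least $1-\gamma$ over $\theta$, the $p_{\theta,j_l}$ have pairwise distances at least $1-\eta$.

Fix a $\theta$ with the second property. Let $E_l$ be the set on which the $l$th density is largest, with ties broken by index. Any two of the densities overlap in mass at most $\eta$, so $p_{\theta,j_l}(E_l)\ge1-r\eta$. A distribution within $\alpha$ of $p_{\theta,j_l}$ thus gives $E_l$ mass at least $(1-\alpha)/2$. The $E_l$ are disjoint, so one distribution can do this for at most $2/(1-\alpha)$ indices.

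Run $A_n$ on blocks drawn from $\Pi_\theta$. In the ultrafilter limit, its output is within $\alpha$ of $p_{\theta,j_l}$ with probability at least $1-\beta-D_k(P_{\theta,j_l}^k,\Pi_\theta)$. Hence
$$\frac1r\sum_{l=1}^r\Big(1-\beta-D_k(P_{\theta,j_l}^k,\Pi_\theta)\Big)\le\frac2{r(1-\alpha)}.$$
For the remaining $\theta$, the left side is at most $1$. Taking expectations,
$$1-\beta-k(\delta+\gamma)-\gamma\le\frac2{r(1-\alpha)}+\gamma.$$
Let $r\to\infty$ and $\gamma\to0$. $\square$

To verify collapsibility, it is enough to flatten a Gaussian onto a subspace passing through $b$ freely varying points.

**Lemma 2.7.** *Let $\mathcal Q$ be a class of nondegenerate Gaussians and let $\Theta\subseteq(\mathbb R^d)^b$ be an open ball. Let $B_{\theta,\sigma}$ be affine maps of $\mathbb R^d$ that depend analytically on $(\theta,\sigma)\in\Theta\times(-1,1)$. Suppose that:*

- *for $\sigma>0$, $B_{\theta,\sigma}$ sends $N(0,I)$ to a member of $\mathcal Q$;*
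- *$B_{\theta,0}$ is not invertible, and it fixes each of the $b$ points of $\theta$.*

*Then $\mathcal Q$ is $b$-collapsible.*

*Proof.* Draw $\theta$ uniformly from $\Theta$. Let $p_{\theta,j}$ and $p_\theta$ be the images of $N(0,I)$ at $\sigma=1/(j+1)$ and $\sigma=0$. Property (a) is immediate.

For (b), put $F_\sigma(\theta,z)=(B_{\theta,\sigma}z_1,\dots,B_{\theta,\sigma}z_b)$. Let $w$ be the joint density of $\theta$ and independent standard Gaussians $z_1,\dots,z_b$. We must show that the image of $w$ under $F_\sigma$ is TV-continuous at $\sigma=0$.

Since $F_0(\theta,\theta)=\theta$, the derivative of $F_0$ is surjective at $(\theta,\theta)$. The map is analytic on a connected domain, so its derivative is surjective on an open set of full measure.

Near a point of this set, append some input coordinates to $F_\sigma$ to obtain a map $G_\sigma$ for which $(\sigma,u)\mapsto(\sigma,G_\sigma(u))$ is a local diffeomorphism at $\sigma=0$. Let $w_0$ be continuous and compactly supported in a small neighborhood of the point. By change of variables, its images under $G_\sigma$ have jointly continuous densities with a common compact support, for small $|\sigma|$. They therefore converge in $L_1$ as $\sigma\to0$. Dropping the appended coordinates gives the same conclusion for $F_\sigma$.

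By a partition of unity, $w$ is an $L_1$-limit of finite sums of such functions $w_0$. Taking images does not increase total variation norms, so (b) follows. $\square$

*Proof of Theorem 1.4, lower bound.* Let $b<h(\mathcal L)$. Choose a degeneration $\mathcal L'=\lim\mathcal L_n$, where $\mathcal L_n=U_n^\top\mathcal LU_n$, with $\mathrm{mlt}(\mathcal L')>b$. After a further change of coordinates, $I\in\mathcal L'$.

We first show that $\mathcal N_{\mathcal L'}$ is $b$-collapsible. The set of $\theta\in(\mathbb R^d)^b$ with $\lambda(\mathcal L',\theta)=0$ has positive measure. By Fact 2.3, on some ball $\Theta$ there is an analytic choice of $K_\theta\in\mathcal L'$ with
$$K_\theta\succeq0,\qquad\operatorname{tr}K_\theta=1,\qquad K_\theta\theta_1=\dots=K_\theta\theta_b=0.$$
Shrink $\Theta$ around a point of maximal rank, so that the rank is constant. The orthogonal projection $J_\theta$ onto $\ker K_\theta$ is then analytic. Set
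$$B_{\theta,\sigma}=J_\theta+\sigma(\sigma^2I+K_\theta+J_\theta)^{-1/2}(I-J_\theta).$$
This is analytic because $K_\theta+J_\theta\succ0$. For $\sigma>0$ it equals $(I+K_\theta/\sigma^2)^{-1/2}$, so it sends $N(0,I)$ into $\mathcal N_{\mathcal L'}$. At $\sigma=0$ it equals $J_\theta$, which is singular and fixes every $\theta_i$. Lemma 2.7 applies.

We now derive $k\delta\ge1-\beta$ from the following assumption, which is weaker than the existence of a learner.

$(\ast)$ For every compact set of positive definite matrices in $\mathcal L$ and every $\eta>0$, some $(\varepsilon,\delta)$-pan-private algorithm $(\alpha+\eta,\beta+\eta)$-learns the corresponding Gaussians from $k$ blocks of size $b$.

By $(\ast)$ and the change of variables $x\mapsto U_nx$, there is such an algorithm $A_n$, with $\eta=1/n$, for the precision matrices $K\in\mathcal L_n$ satisfying $I/n\preceq K\preceq nI$.

Every positive definite $K'\in\mathcal L'$ is a limit of matrices $K_n\in\mathcal L_n$. These satisfy the displayed bounds for large $n$, and $N(0,K_n^{-1})\to N(0,K'^{-1})$ in TV. Since $bk$ is fixed, the $A_n$ satisfy the hypothesis of Proposition 2.6 for $\mathcal N_{\mathcal L'}$, with accuracy $(1+\alpha)/2$ and failure probability $\beta$. Hence $k\delta\ge1-\beta$. $\square$

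### 2.4 Proof for graphical models

We identify symmetric matrices with quadratic forms, and write $\mathcal L|_W$ for the restrictions of the forms in $\mathcal L$ to a subspace $W$. The model of all forms on $W$ is its own only degeneration, and it has $h=\dim W$.

**Lemma 2.8.** *If $\mathcal L_1\subseteq\mathcal L$ are models, then $h(\mathcal L_1)\le h(\mathcal L)$. If $K_0\in\mathcal L$ is positive semidefinite with kernel $W\ne0$, then $h(\mathcal L|_W)\le h(\mathcal L)$.*

*Proof.* By compactness of the Grassmannian, every degeneration of $\mathcal L_1$ lies in a degeneration of $\mathcal L$. Enlarging a model can only decrease $\lambda$. This proves the first claim.

For the second, let $\mathcal L''=\lim U_n^\top(\mathcal L|_W)U_n$ be a degeneration. On $W\oplus W^\perp$, put $\tilde U=U_n\oplus\sigma I$. The space $\tilde U^\top\mathcal L\tilde U$ contains $K_0$. For $A\in\mathcal L$, the matrix $\tilde U^\top A\tilde U$ tends to $(U_n^\top A|_WU_n)\oplus0$ as $\sigma\to0$.

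Choose $\sigma=\sigma_n$ small enough and pass to a convergent subsequence. The limit $\mathcal L'$ contains $K_0$ and $\mathcal L''\oplus0$. It therefore contains a positive definite matrix, so it is a degeneration of $\mathcal L$. If the MLE for $\mathcal L''$ fails on the $W$-components of a sample, then the MLE for $\mathcal L'$ fails on the sample. Thus $\mathrm{mlt}(\mathcal L')\ge\mathrm{mlt}(\mathcal L'')$. $\square$

Let $\mathrm{gd}(\mathcal L)$ be the least $r$ such that for every $S\succeq0$, some $S'\succeq0$ of rank at most $r$ satisfies $\operatorname{tr}(AS')=\operatorname{tr}(AS)$ for all $A\in\mathcal L$. For $\mathcal L_G$ this is the *Gram dimension* $\mathrm{gd}(G)$.

**Fact 2.9 ([LV14]).** *We have $\mathrm{gd}(G)\le\mathrm{tw}(G)+1$. For $b\le3$, $\mathrm{gd}(G)\le b$ exactly when $G$ has no $K_{b+1}$ minor. Also, $\mathrm{gd}(G)\le4$ exactly when $G$ has no $K_5$ or $K_{2,2,2}$ minor.*

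**Lemma 2.10.** *Every model satisfies $h(\mathcal L)\le\mathrm{gd}(\mathcal L)$.*

*Proof.* Put $r=\mathrm{gd}(\mathcal L)$, which is invariant under changes of coordinates. Let $\mathcal L'=\lim\mathcal L_n$ be a degeneration, and choose $K_n\in\mathcal L_n$ tending to a positive definite matrix. Given $S\succeq0$, take $S_n\succeq0$ of rank at most $r$ that agrees with $S$ on $\mathcal L_n$. The identity $\operatorname{tr}(K_nS_n)=\operatorname{tr}(K_nS)$ keeps the $S_n$ bounded. A limit point has rank at most $r$ and agrees with $S$ on $\mathcal L'$.

Consider the polynomial map $\Phi$ from $(\mathbb R^d)^r$ to the dual of $\mathcal L'$ given by $\Phi(x)(A)=\sum_i x_i^\top Ax_i$. By the previous paragraph, its image contains the projection of the positive definite cone, which is open. By Sard's theorem its derivative is surjective somewhere, and hence almost everywhere.

If $\lambda(\mathcal L',x)=0$, some nonzero $A\in\mathcal L'$ annihilates every $x_i$. Then $\Phi(\cdot)(A)$ has zero derivative at $x$, so the derivative of $\Phi$ is not surjective there. Thus $\mathrm{mlt}(\mathcal L')\le r$. $\square$

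*Proof of Theorem 1.5.* Deleting an edge passes to a smaller model. Deleting a vertex $v$ restricts to the kernel of $x_v^2$. Contracting an edge $uv$ restricts to the kernel of $(x_u-x_v)^2$. So Lemma 2.8 gives minor-monotonicity. All the claimed upper bounds follow from Lemma 2.10 and Fact 2.9, since an $r\times s$ grid has treewidth at most $r$. We prove the lower bounds.

*Part 1.* We have $h(K_r)=r$. Label the vertices of $K_{2,2,2}$ by $1,2,3,1',2',3'$, with non-edges $ii'$. The form $(x_1+x_2+x_3)^2$ lies in the model, and its kernel $W$ has dimension $5$. On $W$ we have $x_1x_{1'}=-(x_2+x_3)x_{1'}$, and similarly for the other two missing monomials. So the restricted model contains all forms on $W$, and $h(K_{2,2,2})\ge5$.

*Part 2.* Let $H$ have vertices $(i,j)$ for $2\le i\le r+1$ and $1\le j\le i$. Join consecutive vertices in each row, and join $(i,j)$ to $(i+1,j)$ and $(i+1,j+1)$. Then $H$ is a minor of the $r\times(2r+2)$ grid. To obtain $(i,j)$, contract the edge in grid row $i-1$ between columns $2j-i+r$ and $2j-i+r+1$.

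The form
$$\sum_{i=2}^r\sum_{j=1}^i(x_{i,j}-x_{i+1,j}-x_{i+1,j+1})^2$$
lies in $\mathcal L_H$. Its kernel $W$ is parametrized by the last row $y_1,\dots,y_{r+1}$. On $W$, the coordinate $x_{i,j}$ is a combination of $y_j,\dots,y_{j+r+1-i}$ with positive coefficients. Every proper subinterval of $[1,r+1]$ occurs in this way, and $x_{2,1}+x_{2,2}$ supplies the full interval.

The squares of all these linear forms lie in $\mathcal L_H|_W$. The square for an interval $[a,c]$ contains $y_ay_c$, and its other monomials correspond to proper subintervals. By induction on length, the squares span all forms on $W$. Hence $h(H)\ge r+1$.

*Part 3.* Every graph of treewidth $t$ contains a square grid of side $\Omega(t^{c'})$ as a minor, for an absolute constant $c'>0$ [CC16]. Apply part 2 and minor-monotonicity. $\square$

### 2.5 Proof for unknown means and countable domains

*Proof of Theorem 1.6. Part 1.* For $b\ge d+1$, take $\hat V=\frac1b\sum_i(1,x_i)(1,x_i)^\top$. By affine invariance, $\rho(\hat V,V_p)$ has the same almost surely finite law for every Gaussian $p$. So $\hat V$ is tight and Lemma 2.4 applies.

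For $b\le d$, let $\Theta$ be a ball of affinely independent $b$-tuples. Let $J_\theta$ be the orthogonal projection onto the affine hull of $\theta$, which has dimension $b-1<d$. Apply Lemma 2.7 with $B_{\theta,\sigma}z=J_\theta z+\sigma(z-J_\theta z)$, and then Proposition 2.6 with a constant sequence of algorithms.

*Part 2.* The sets $\{q_K>q_{K'}\}$ are defined by quadratic inequalities, so they have finite VC dimension. The minimum distance estimate therefore learns $\mathcal D_{\mathcal L}$ [DL01].

Let $y\sim q_{K/t^2}$ and let $u$ be independent and uniform on $[0,1)^d$. The density of $(y+u)/t$ at $x$ is proportional to $\exp(-\lfloor tx\rfloor^\top K\lfloor tx\rfloor/2t^2)$. By dominated convergence, its law tends to $N(0,K^{-1})$ in TV as $t\to\infty$, uniformly over compact sets of positive definite $K$. Applying the map $x\mapsto\lfloor tx\rfloor$ shows that the image of $N(0,K^{-1})$ is at least as close to $q_{K/t^2}$.

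Given a pan-private learner for $\mathcal D_{\mathcal L}$, feed it the rounded samples $\lfloor tx\rfloor$. Replace its output $q$ by the law of $(y+u)/t$ for $y\sim q$. For large $t$ this establishes $(\ast)$, so $k\delta\ge1-\beta$ whenever $b<h(\mathcal L)$. $\square$

## 3 Discussion

The closest lower-bound technique is that of Cheu and Ullman [CU21], who separate pan-privacy from central privacy for parities and selection. The idea of treating one update as a local randomizer inside a hybrid argument is theirs. They compare the input with one fixed mixture. Here the comparison distribution is refined after every block, which allows the learner to find the subspace to any fixed precision and still miss the thickness. Feldman and Ghazi [FG17] use hyperplanes over finite fields to separate statistical queries on $b$ samples from queries on $b+1$ samples. Our hard instance for unrestricted Gaussians is a real analogue of theirs. We know of no earlier result that determines the block size for pan-private distribution learning, or that relates it to existence of the MLE.

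Algorithm 1 follows a familiar coarse-to-fine plan. Karwa and Vadhan [KV18] find a scale from a histogram of pairs, and [BKSW19, AAK21] use locally small covers. The continuity argument in Lemma 2.7 is classical in the study of image measures. The generic-rank step of Lemma 2.10 is due to Uhler [Uhl12]. The condition that $\mathcal L|_W$ contain all forms is the strong Arnold property, and the triangular lattice and $K_{2,2,2}$ examples come from work on it [CdV98, vdH03, LV14].

Our results concern one pass and information-theoretic privacy. The upper bound uses countably many counters, and its constant comes from compactness and is not explicit. For discrete Gaussians we prove only the lower bound. We do not know whether $h(G)=\mathrm{gd}(G)$ for every graph.

## References

- [AAB+26] M. Afzali, H. Ashtiani, A. Bie, G. Kamath, P. Liu, A. Mouzakis, and V. Singhal. Actually, all learnable distribution classes are privately learnable. arXiv:2610.28878, 2026.
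- [AAK21] I. Aden-Ali, H. Ashtiani, and G. Kamath. On the sample complexity of privately learning unbounded high-dimensional Gaussians. In *ALT*, 2021.
- [AJM20] K. Amin, M. Joseph, and J. Mao. Pan-private uniformity testing. In *COLT*, 2020.
- [BCR98] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- [BKSW19] M. Bun, G. Kamath, T. Steinke, and Z. S. Wu. Private hypothesis selection. In *NeurIPS*, 2019.
- [Buh93] S. L. Buhl. On the existence of maximum likelihood estimators for graphical Gaussian models. *Scandinavian Journal of Statistics*, 1993.
- [CC16] C. Chekuri and J. Chuzhoy. Polynomial bounds for the grid-minor theorem. *Journal of the ACM*, 2016.
- [CdV98] Y. Colin de Verdière. Multiplicities of eigenvalues and tree-width of graphs. *Journal of Combinatorial Theory, Series B*, 1998.
- [CU21] A. Cheu and J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. In *STOC*, 2021.
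- [DL01] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- [DNP+10] C. Dwork, M. Naor, T. Pitassi, G. Rothblum, and S. Yekhanin. Pan-private streaming algorithms. In *ICS*, 2010.
- [DU77] J. Diestel and J. J. Uhl. *Vector Measures*. AMS, 1977.
- [FG17] V. Feldman and B. Ghazi. On the power of learning from $k$-wise queries. In *ITCS*, 2017.
- [GDGK20] Q. Geng, W. Ding, R. Guo, and S. Kumar. Tight analysis of privacy and utility tradeoff in approximate differential privacy. In *AISTATS*, 2020.
- [GS18] E. Gross and S. Sullivant. The maximum likelihood threshold of a graph. *Bernoulli*, 2018.
- [KV18] V. Karwa and S. Vadhan. Finite sample differentially private confidence intervals. In *ITCS*, 2018.
- [LV14] M. Laurent and A. Varvitsiotis. A new graph parameter related to bounded rank positive semidefinite matrix completions. *Mathematical Programming*, 2014.
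- [Note] Actually, all learnable classes are privately learnable (self-contained countable case). Manuscript.
- [Uhl12] C. Uhler. Geometry of maximum likelihood estimation in Gaussian graphical models. *Annals of Statistics*, 2012.
- [vdH03] H. van der Holst. Two tree-width-like graph invariants. *Combinatorica*, 2003.
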